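# WINDOW AND OTHER ESTIMATES OF A BROWNIAN REGRESSION FUNCTION WHEN THE DESIGN DEPENDS ON THE PATH.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiegelman (1977) obtained the rate $n^{-1/2}$ for the window estimate of a Brownian path, assuming that the design is independent of the path. We ask what rate can be guaranteed, for almost every path, under all designs at once. On the line the window estimate loses a factor $(\log n)^{1/2}$, and this loss can be avoided. For the Brownian sheet in $d\ge2$ variables a loss cannot be avoided, and its exact order is $\log\log n$: the best rate changes from $n^{-1/2}(\log n)^{d-1}$ to $n^{-1/2}(\log n)^{d-1}\log\log n$. A linear estimate attains this rate. Kriging does not, however its smoothing parameter is set.

## Introduction and Model.

Let $g$ be a continuous function on $T=[0,1]^d$ and let $\mu$ be a probability measure on $T$, called the design. We observe independent pairs $(\theta_i,X_i)$, $i=1,\dots,n$. Here $X_i$ has law $\mu$ and $\theta_i=g(X_i)+Q_i$, with $Q_i$ standard normal and independent of $X_i$. An estimate $\delta_n(x)$ is a Borel function of $x$ and the observations. Put
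$$r(\delta_n,g,\mu)=E\int(\delta_n-g)^2\,d\mu,\qquad r^*(\delta_n,g)=\sup_\mu r(\delta_n,g,\mu).$$
Since $r$ is Borel in $(g,\mu)$, the function $r^*$ is universally measurable in $g$.

We take $g$ to be a path of the Brownian sheet $D$, the centered Gaussian process with covariance $\Gamma(x,y)=\prod_{i\le d}\min(x_i,y_i)$. For $d=1$ this is Brownian motion.

Example 2 of Spiegelman (1977) fixes a Brownian path and gives the rate $n^{-1/2}$ for a window estimate. The argument averages over the path by Fubini's theorem, so the design must be fixed first. The consistency theory of such estimates places no restriction on the pair $(g,\mu)$ beyond integrability; see Stone (1977), Spiegelman and Sacks (1980), and Devroye and Wagner (1980). It is therefore natural to fix the path first, and to ask how small $r^*(\delta_n,D)$ can be.

Dependence of the sampling sites on the field is known in geostatistics as preferential sampling. There it is usually treated by modelling the dependence, as in Diggle, Menezes and Su (2010) and Pati, Reich and Dunson (2011). We are asking for its cost when no model is assumed.

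With $L=\log n$, the exact orders are as follows.

| | $\sup_\mu E\,r(\delta_n,D,\mu)$ | $r^*(\delta_n,D)$, almost surely |
|---|---|---|
| $d=1$, best window | $n^{-1/2}$ | $n^{-1/2}L^{1/2}$ |
| $d=1$, kriging or best estimate | $n^{-1/2}$ | $n^{-1/2}$ |
| $d\ge2$, kriging | $n^{-1/2}L^{d-1}$ | $n^{-1/2}L^{d-1/2}$ |
| $d\ge2$, best estimate | $n^{-1/2}L^{d-1}$ | $n^{-1/2}L^{d-1}\log L$ |

The last entry, given by Theorems 3(c) and 5, is the main result. The first column belongs to the classical average case theory (see Ritter (2000)), and we derive it only for comparison.

The closest earlier work on the second column that we know is van der Vaart and van Zanten (2011). They bound the risk of kriging at arbitrary design points through small ball probabilities in the uniform norm. The small ball problem for the sheet was settled for $d=2$ by Talagrand (1994), and in all dimensions by Bilyk, Neumayer and Ullrich (2026) and Wengiel (2026). The resulting rate for $d\ge2$ is $n^{-1/2}L^{d-1/2}$. We show that this is the true rate of kriging, but that a better rate is possible. The solution of the small ball problem is used only in Section 5, and the main result does not depend on it.

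Throughout, $n$ is large, and $c,C$ are positive constants depending only on $d$. We write $\asymp$ for equality up to such constants. Constants that may depend on the path are written $c(D),C(D)$.

## Section 2. Window estimates on the line.

Let $d=1$ and $b>0$. Let $W_i$ be the indicator of $|X_i-x|<b$, and put $\nu=\sum W_i$. The window estimate is $\delta_{n,b}(x)=\sum\theta_iW_i/(1\vee\nu)$. Write $\omega(b)=\sup\{|g(x)-g(y)|:|x-y|<b\}$.

**Lemma 1.**
$$\tfrac14\max\Big\{\omega(b)^2,\ 1\wedge\frac1{nb}\Big\}\le r^*(\delta_{n,b},g)\le\omega(b)^2+\frac{2(1+\|g\|_\infty^2)(1+1/b)}{n}.$$

**Proof:** Given the $X_i$, the mean square error at $x$ is at most $\omega(b)^2+(1+\|g\|_\infty^2)/(1\vee\nu)$. As in Spiegelman (1977), $E(1\vee\nu)^{-1}\le2/(np(x))$, where $p(x)=\mu(x-b,x+b)$. Covering $[0,1]$ by half open intervals of length $b$ gives $\int d\mu/p\le1+1/b$. This proves the upper bound.

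If $\mu$ is uniform on two points with $|x-y|<b$, the estimate takes the same value at both. The risk is then at least $(g(x)-g(y))^2/4$.

Next let $\mu$ be uniform on $0,b,\dots,(k-1)b$, where $k=n\wedge\lceil1/b\rceil$. At each of these points the noise contributes
$$E[\nu^{-1};\nu>0]\ge P(\nu>0)^2/E\nu\ge(1-e^{-1})^2k/n.$$
Q.E.D.

**Theorem 1.** For almost every Brownian path and all large $n$,
$$c\,(L/n)^{1/2}\le\inf_b r^*(\delta_{n,b},D)\le C(D)\,(L/n)^{1/2}.$$

**Proof:** Lévy's modulus of continuity gives $\omega(b)^2\sim2b\log(1/b)$ as $b\to0$. For the upper bound take $b_n=(nL)^{-1/2}$. For the lower bound use the first term of the maximum in Lemma 1 if $b\ge b_n$, and the second if $b<b_n$. Q.E.D.

**Comment 1.** If $\mu$ is fixed in advance, averaging over the path replaces $\omega(b)^2$ by $b$. The choice $b=n^{-1/2}$ then recovers Spiegelman's rate.

## Section 3. Penalized least square estimates.

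For a positive semidefinite kernel $K$ with reproducing norm $\|\cdot\|_K$, let $\delta_n^K$ minimize
$$\sum_{i=1}^n(\theta_i-h(X_i))^2+\|h\|_K^2.$$
The kriging estimate is $\delta_n^\Gamma$. It is the posterior mean of $D$ when the design is independent of $D$.

For any $n'$ points, let $G$ be the Gram matrix of $K$ and let $H=G(I+G)^{-1}$. The matrix $H$ carries the responses to the fitted values.

Suppose that $K=K_0+K_1$, with both kernels positive semidefinite, $K_0$ of rank at most $N$, and $K_1(x,x)\le\tau$. Use $H\le I$ on the range of the Gram matrix of $K_0$, and $H\le G$ on its orthogonal complement. This gives
$$\operatorname{tr}H\le N+n'\tau.\tag{1}$$

The next inequality is a variant of Theorem 1 of Mourtada and Rosasco (2022), proved by the same exchangeability argument. We need a form in which $\|g\|_K$ may be infinite.

**Theorem 2 (Risk inequality).** If also $K(x,x)\le\kappa$, then for every $g$, $\mu$ and $h$,
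$$r(\delta_n^K,g,\mu)\le(1+\kappa)^2\Big\{\int(g-h)^2d\mu+\frac{\|h\|_K^2}{n}+\frac Nn+\tau\Big\}.$$

**Proof:** Take $n+1$ observations and form $G$ and $H$ from all of them. The fit that omits observation $i$ is unchanged if we add that observation back with its response replaced by the fitted value. Hence that value is $\sum_{j\ne i}H_{ij}\theta_j/(1-H_{ii})$. With $y=(g(X_j))_j$, its error is
$$\Big(-((I-H)y)_i+\sum_{j\ne i}H_{ij}Q_j\Big)\Big/(1-H_{ii}).$$

Now $1-H_{ii}=((I+G)^{-1})_{ii}\ge1/(1+\kappa)$. Also $\sum_jH_{ij}^2\le H_{ii}$, because $H^2\le H$. Each of the $n+1$ errors has mean square $r$, so
$$(n+1)\,r\le(1+\kappa)^2\,E\{|(I-H)y|^2+\operatorname{tr}H\}.$$
The minimizing property of the fit to $y$ gives $|(I-H)y|^2\le\sum_j(g-h)^2(X_j)+\|h\|_K^2$. Take expectations and apply (1). Q.E.D.

We now recall the Schauder expansion of $D$. In one variable, level $0$ consists of the function $t$. Level $j\ge1$ consists of the tents of height $2^{-(j+1)/2}$ on the $2^{j-1}$ dyadic intervals of length $2^{1-j}$. Let $\Phi_l$ be the set of tensor products of $d$ such functions whose levels add up to $l$. Then
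$$D=\sum_lD_l,\qquad D_l=\sum_{\phi\in\Phi_l}\xi_\phi\phi,\qquad\Gamma=\sum_l\Gamma_l,\qquad\Gamma_l(x,y)=\sum_{\phi\in\Phi_l}\phi(x)\phi(y),$$
where the $\xi_\phi$ are independent standard normal variables. Moreover
$$\#\Phi_l\le N_l:=2^l(l+1)^{d-1},\qquad\Gamma_l(x,x)\le2^{-l}(l+1)^{d-1}.\tag{2}$$

**Lemma 2.** There is a random variable $M\ge1$ with $EM<\infty$ such that, for all $l$,
$$\sum_{\phi\in\Phi_l}\xi_\phi^2\le MN_l,\qquad\|D_l\|_\infty^2\le M2^{-l}(l+1)^d.$$

**Proof:** Replace $M$ by a large number $t$. The first inequality fails with probability at most $(\sqrt2e^{-t/4})^{N_l}$. The function $|D_l|$ attains its maximum on the grid of mesh $2^{-l}$, so the second fails with probability at most $2(2^l+1)^de^{-t(l+1)/2}$. The sum of these bounds over $l$ is at most $Ce^{-ct}$. Q.E.D.

For $u\ge1$ the partial sum $h_u=\sum_{l\le u}D_l$ therefore satisfies
$$\|D-h_u\|_\infty^2\le CM2^{-u}u^d,\qquad\|h_u\|_\Gamma^2\le CM2^uu^{d-1}.\tag{3}$$

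Let $p=\lceil\log_2\sqrt n\rceil$ and $q=\lceil\log_2(\sqrt n\,L)\rceil$. Define the flattened kernel
$$\Gamma^\flat=\sum_{l\le p}\Gamma_l+\sum_{p<l\le q}2^{l-p}\,\Gamma_l.$$
It gives about equal variance to each of the $q-p\asymp\log L$ levels beyond level $p$.

**Theorem 3 (Upper bounds).**

(a) $\sup_\mu E\,r(\delta_n^\Gamma,D,\mu)\le Cn^{-1/2}L^{d-1}$.

(b) $r^*(\delta_n^\Gamma,D)\le CMn^{-1/2}L^{d-1/2}$. If $d=1$, then almost surely $r^*(\delta_n^\Gamma,D)\le Cn^{-1/2}$ for all large $n$.

(c) $r^*(\delta_n^{\Gamma^\flat},D)\le CMn^{-1/2}L^{d-1}\log L$.

**Proof:** We apply Theorem 2 with $K_0=\sum_{l\le p}\Gamma_l$, for which $N/n\le Cn^{-1/2}L^{d-1}$. When $K=\Gamma$ we have $\kappa=1$, and $\tau\le Cn^{-1/2}L^{d-1}$ by (2).

For (a) take $h=h_p$. Then $E(D-h_p)^2(x)\le\tau$ and $E\|h_p\|_\Gamma^2\le N$. For the first part of (b) take $h=h_u$ with $2^u\asymp(nL)^{1/2}$, and use (3).

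For $d=1$ we use a polygon; the minimal energy of such approximations was studied by Lifshits and Setterqvist (2015). Continue $D$ to $[0,\infty)$. Let $h$ interpolate $D$ linearly at time $0$ and at the successive times at which $D$ has moved by $2^{-j}$. Then $\|D-h\|_\infty\le2^{1-j}$.

The pieces of $h$ have durations $4^{-j}\eta_i$, where the $\eta_i$ are independent copies of the exit time from $(-1,1)$. Piece $i$ contributes $1/\eta_i$ to $\int h'^2$. We have $E\eta_i=1$, and both $\eta_i$ and $1/\eta_i$ have finite variance. By Chebyshev's inequality, outside an event of probability $C4^{-j}$ the first $2\cdot4^j$ pieces cover $[0,1]$ and $\|h\|_\Gamma^2\le C4^j$. Apply the Borel–Cantelli lemma and take $4^j\asymp\sqrt n$.

For (c), inequality (2) gives
$$\tau\le(q-p)2^{-p}(q+1)^{d-1}\le Cn^{-1/2}L^{d-1}\log L,$$
and hence $\kappa\le C$. Take $h=h_q$. By (3), $\|D-h_q\|_\infty^2\le CMn^{-1/2}L^{d-1}$. By Lemma 2,
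$$\|h_q\|_{\Gamma^\flat}^2\le M\sum_{l\le p}N_l+M\sum_{p<l\le q}2^{p-l}N_l\le CM\sqrt n\,L^{d-1}\log L.$$
Q.E.D.

## Section 4. Lower bounds for all estimates.

A design chosen with knowledge of the path may reveal the path. Thus it is not enough to place the design where the fine levels of $D$ are large. The values of those levels must remain unpredictable to someone who knows the design and the rule that chose it.

We achieve this by choosing the design first, building a function around it, and then showing that this function is close to a typical path. The idea is borrowed from quiet planting in random constraint satisfaction (Krzakala and Zdeborová (2009)).

We write $\mathrm{KL}$ for relative entropy and use the variational inequality
$$E_P\Psi\le\mathrm{KL}(P,P_0)+\log E_{P_0}e^\Psi.\tag{4}$$

**Lemma 3.** Let $s,\hat s$ be random vectors in $\mathbb R^m$, and let $V$ be a random subset of $\{1,\dots,m\}$. Suppose that under $P_0$ the vector $s$ is standard normal and independent of $(\hat s,V)$. If $\mathrm{KL}(P,P_0)\le C_1m$ and $E_P\#V\ge c_1m$, then
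$$E_P\sum_{k\in V}|s_k-\hat s_k|\ge m\,e^{-(C_1+1)/c_1}.$$

**Proof:** Put $\beta=e^{(C_1+1)/c_1}$ and $\Psi=\sum_{k\in V}(\log\beta-\beta|s_k-\hat s_k|)$. The normal density is less than $1/2$, so $E_{P_0}\beta e^{-\beta|s_k-y|}\le1$ for every real $y$. Hence $E_{P_0}e^\Psi\le1$, and (4) gives the result. Q.E.D.

We need functions that are orthogonal together with their derivatives, a device that goes back to Talagrand (1994). Let $\psi$ on $[0,1]$ be linear between multiples of $1/8$, vanish at multiples of $1/4$, and take the values $\sqrt3,-\sqrt3,-\sqrt3,\sqrt3$ at $1/8,3/8,5/8,7/8$. Let $\sigma=\operatorname{sign}\psi$. Then
$$\int\psi^2=1,\qquad|\psi'|=8\sqrt3,\qquad\int\psi=\int t\psi=\int\psi'=\int\sigma=0.$$

For an octal interval $I=[k8^{-j},(k+1)8^{-j})$, put $\psi_I(t)=8^{j/2}\psi(8^jt-k)$ on $I$ and $\psi_I=0$ elsewhere. Define $\sigma_I$ in the same way. Since $\psi_I$ is linear on every shorter octal interval, the $\psi_I$ are orthonormal and the $\psi_I'$ are orthogonal.

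For an octal box $R=I_1\times\dots\times I_d$ of volume $|R|$, put
$$e_R=\psi_{I_1}\otimes\dots\otimes\psi_{I_d},\qquad f_R=\sigma_{I_1}\otimes\psi_{I_2}\otimes\dots\otimes\psi_{I_d},\qquad\lambda_R=(8\sqrt3)^{-d}|R|.$$
The $e_R$ are orthonormal in $L_2(T)$. The $\lambda_Re_R$ are orthonormal for $\|\cdot\|_\Gamma$, which is the $L_2$ norm of the mixed derivative.

The *shape* of a box is its list of side lengths. *Layer* $l$ is the set of all boxes of volume $8^{-l}$. It has $\binom{l+d-1}{d-1}$ shapes, and the $8^l$ boxes of each shape tile the cube.

For a finite union $\mathcal R$ of layers and $a\in\mathbb R^{\mathcal R}$, put $F_a=\sum_{R\in\mathcal R}\lambda_Ra_Re_R$. Then $D$ is distributed as $F_\xi+D'$, where $\xi$ has the standard normal law $\gamma$ and is independent of the continuous process $D'$.

Let $A$ be a Borel set of paths with $P(D\in A)>e^{-\sqrt n}$. By Fubini's theorem and the regularity of $\gamma$, there are a continuous function $g_0$ and a compact set $B\subset\mathbb R^{\mathcal R}$ such that
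$$\gamma(B)>e^{-\sqrt n},\qquad g_0+F_a\in A\quad\text{for all }a\in B.\tag{5}$$
Consequently, to show that a lower bound on the risk fails with probability at most $e^{-\sqrt n}$, it suffices to prove it on average for some random $a\in B$, for every such $g_0$ and $B$.

**Theorem 4 (Uniform design).** Let $d\ge1$ and let $\mu_0$ be Lebesgue measure. For every estimate,
$$P\{r(\delta_n,D,\mu_0)<cn^{-1/2}L^{d-1}\}\le e^{-\sqrt n}.$$

**Proof:** Let $\mathcal R$ be the layer with $\sqrt n\le8^l<8\sqrt n$. It has $N\asymp\sqrt nL^{d-1}$ boxes, and $\lambda_R=\lambda\asymp n^{-1/2}$.

Under $P$, let $a$ have law $\gamma(\cdot\mid B)$ and let the regression function be $g=g_0+F_a$. Under $P_0$, let $a$ have law $\gamma$ and let the regression function be $g_0$. Inequality (4), applied to the laws of $a$ with $\Psi=|a|^2/4$, gives $E_P|a|^2\le CN$. Hence
$$\mathrm{KL}(P,P_0)\le\sqrt n+\tfrac12n\lambda^2E_P|a|^2\le CN.$$

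Put $\hat a_R=\lambda^{-1}\int(\delta_n-g_0)e_R\,d\mu_0$, or $\hat a_R=0$ if $\delta_n\notin L_2$. Lemma 3 gives $E_P\sum_R|a_R-\hat a_R|\ge cN$. By the Bessel and Cauchy–Schwarz inequalities, $E_P\int(\delta_n-g)^2d\mu_0\ge c\lambda^2N$. Q.E.D.

We now carry out the planting. Take the following variables, all independent:

- $x_1,\dots,x_m$, uniform on $T$;
- $s_1,\dots,s_m$, standard normal;
- $w_{ij}$ for $i\le m$ and $j\ge0$, each the absolute value of a standard normal variable.

Let $8^{-j(R)}$ be the length of the first side of $R$, and let $\mathcal R_j=\{R\in\mathcal R:j(R)=j\}$. Define $S\in\mathbb R^{\mathcal R}$ by
$$S_R=m^{-1/2}\sum_{i=1}^ms_i\,w_{i,j(R)}\,f_R(x_i).$$

The next lemma shows that $S$ can be nearly normal even when its dimension is much larger than $m$. The proof exposes the scales of one coordinate in turn, a familiar step in work on the small ball problem.

**Lemma 4 (Coupling inequality).** On an extension of the probability space there is a standard normal vector $\xi$ with
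$$E|\xi-S|^2\le\frac Cm\sum_j(\#\mathcal R_j)^2.$$

**Proof:** Let $\eta_{ij}$ be the value of $\sigma$ at the fractional part of $8^j$ times the first coordinate of $x_i$. Almost surely it is determined by octal digit number $j+1$ of that coordinate, and it is a symmetric sign. Thus $z_{ij}=w_{ij}\eta_{ij}$ is standard normal.

For $R\in\mathcal R_j$ we have $f_R(x_i)=\eta_{ij}u_R(x_i)$, where
$$u_R=8^{j/2}1_{I_1}\otimes\psi_{I_2}\otimes\dots\otimes\psi_{I_d}.$$
For fixed $j$ these functions are orthonormal. Put $U_{ij}=s_i\,(u_R(x_i))_{R\in\mathcal R_j}$. The block of $S$ indexed by $\mathcal R_j$ is then
$$S^{(j)}=m^{-1/2}\sum_iz_{ij}U_{ij}.$$

Take further independent standard normal vectors $\zeta_j\in\mathbb R^{\mathcal R_j}$. Let $\mathcal F_j$ be generated by the $s_i$, the last $d-1$ coordinates of the $x_i$, the first $j$ digits of their first coordinates, and the $w_{ij'},\zeta_{j'}$ with $j'<j$. The $U_{ij}$ are $\mathcal F_j$-measurable, while $(z_{1j},\dots,z_{mj},\zeta_j)$ is independent of $\mathcal F_j$. Given $\mathcal F_j$, the block $S^{(j)}$ is therefore centered normal with covariance
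$$\Sigma_j=m^{-1}\sum_iU_{ij}U_{ij}^{\top}.$$

Let $\Sigma_j^+$ be the pseudoinverse of $\Sigma_j$, and let $\Pi_j$ be the projection on its null space. Put
$$\xi^{(j)}=(\Sigma_j^+)^{1/2}S^{(j)}+\Pi_j\zeta_j.$$
This vector is $\mathcal F_{j+1}$-measurable and is standard normal given $\mathcal F_j$. So the blocks together form a standard normal vector $\xi$.

Summing over the eigenvalues $t$ of $\Sigma_j$, we have
$$E\big[|\xi^{(j)}-S^{(j)}|^2\mid\mathcal F_j\big]=\sum_t(\sqrt t-1)^2\le\sum_t(t-1)^2=\|\Sigma_j-I\|_{HS}^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The matrix $\Sigma_j$ is an average of $m$ independent, identically distributed matrices with mean $I$. The expectation of the right side is therefore at most $E|U_{1j}|^4/m$.

Finally, each shape contributes at most $3^{d-1}$ times its number of boxes to $\sum_Ru_R(x)^2$. Hence $|U_{1j}|^2\le3^{d-1}s_1^2\,\#\mathcal R_j$. Q.E.D.

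For the rest of this section let $d\ge2$, and put
$$m=\lceil\sqrt n\,L^{d-1}\log L\rceil,\qquad v=L^{d-1}/m,\qquad\mathcal R=\{R:\ vL^{-1/2}\le|R|\le v\}.$$
The number of layers in $\mathcal R$ is of order $\log L$, and each has $l\asymp L$. Put $\Lambda=\sum_{R\in\mathcal R}\lambda_R$ and $\varepsilon=\Lambda/\sqrt m$. Since $\Lambda$ is $(8\sqrt3)^{-d}$ times the number of shapes, $\Lambda\asymp L^{d-1}\log L$. It follows that
$$\max_R\lambda_R\le v,\qquad\sum_R\lambda_R^2\le Cmv^2,\qquad\varepsilon\asymp v\sqrt m\,\log L,\qquad\varepsilon^2\asymp m/n.\tag{6}$$

In layer $l$ at most $(l+1)^{d-2}$ shapes have a given first side. This is where we use $d\ge2$. Summing a geometric series gives
$$\#\mathcal R_j\le CL^{d-2}L^{1/2}/v=CmL^{-1/2}.$$
At most $CL$ of the sets $\mathcal R_j$ are nonempty, so Lemma 4 yields
$$E|\xi-S|^2\le Cm.\tag{7}$$

Define
$$t_k=\Lambda^{-1}\sum_{R\in\mathcal R}\lambda_R\,w_{k,j(R)}\,f_R(x_k)e_R(x_k).$$
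These variables are nonnegative and do not involve the $s_i$. Their mean is $\sqrt{2/\pi}\int|\psi|=\sqrt{3/(2\pi)}>2/3$. Each shape contributes one term to the sum, and $\lambda_Rf_Re_R\le C$. So $t_k$ is at most $C$ times a weighted average of the $w_{kj}$, and $Et_k^2\le C$. The Paley–Zygmund inequality gives
$$P(t_k\ge1/2)\ge c.\tag{8}$$

**Lemma 5.** Let $a$ be any random vector with $E|a-S|^2\le C_2m$, where $C_2$ depends only on $d$. Then
$$E\,\frac1m\sum_{k=1}^m|F_a(x_k)-\varepsilon t_ks_k|\le\frac{C\varepsilon}{\log L}.$$

**Proof:** We have
$$F_S(x_k)=m^{-1/2}\sum_is_i\sum_R\lambda_Rw_{i,j(R)}f_R(x_i)e_R(x_k).$$
The term $i=k$ equals $\varepsilon t_ks_k$. To find the second moment of the sum of the other terms, integrate first over the $s_i$ and then over $x_k$. By the orthonormality of the $e_R$, the result is $(1-1/m)\sum_R\lambda_R^2$. Hence
$$E|F_S(x_k)-\varepsilon t_ks_k|\le Cv\sqrt m.$$

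The vector $a-S$ may depend on the $x_k$, so we need a uniform bound. Put
$$J=\sup_{|y|\le1}\frac1m\sum_k|F_y(x_k)|.$$
For $|y|\le1$ we have $\int|F_y|\,d\mu_0\le\max_R\lambda_R\le v$. Let $\chi_k$ be independent symmetric signs. We apply symmetrization and then the contraction inequality for the map $t\mapsto|t|$. Each costs a factor $2$ in $L_2$ (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). Thus
$$(EJ^2)^{1/2}\le v+4\Big(E\sup_{|y|\le1}\Big|\frac1m\sum_k\chi_kF_y(x_k)\Big|^2\Big)^{1/2}=v+4\Big(\frac1m\sum_R\lambda_R^2\Big)^{1/2}\le Cv.$$
By the Cauchy–Schwarz inequality,
$$E\,\frac1m\sum_k|F_{a-S}(x_k)|\le E\,J|a-S|\le Cv\sqrt m.$$
By (6), $v\sqrt m\le C\varepsilon/\log L$. Q.E.D.

**Theorem 5 (Cost of a design that depends on the path).** Let $d\ge2$. There are $c>0$ and $n_0$, depending only on $d$, such that for $n\ge n_0$ and every estimate $\delta_n$,
$$P\{r^*(\delta_n,D)<c\,n^{-1/2}L^{d-1}\log L\}\le e^{-\sqrt n}.$$
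In particular, for every sequence of estimates, almost every path satisfies $r^*(\delta_n,D)\ge cn^{-1/2}L^{d-1}\log L$ for all large $n$.

**Amplification:** Each layer of $\mathcal R$ contributes about $s_kL^{d-1}/\sqrt m$ to the planted function at $x_k$. These contributions have the same sign, so they add up over the layers. The common sign is independent of the design.

**Proof of Theorem 5:** Take $g_0$ and $B$ as in (5), and $\xi$ as in (7). Let $a$ be a measurably chosen point of $B$ nearest to $\xi$. Maurey's (1991) inequality states that
$$E\exp\{\operatorname{dist}(\xi,B)^2/4\}\le1/\gamma(B).$$
By Jensen's inequality $E|a-\xi|^2\le4\sqrt n\le4m$. With (7), this shows that Lemma 5 applies to $a$.

Let the regression function be $g=g_0+F_a$, and let $\mu$ be uniform on $x_1,\dots,x_m$. To generate the sample, take labels $\ell_1,\dots,\ell_n$ uniform on $\{1,\dots,m\}$ and errors $Q_1,\dots,Q_n$, independent of each other and of everything so far. Put $X_i=x_{\ell_i}$.

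Let $n_k$ be the number of labels equal to $k$. Put $Z_k=n_k^{-1/2}\sum_{\ell_i=k}Q_i$, or let $Z_k$ be a new standard normal variable if $n_k=0$. Define
$$Q_i'=Q_i-n_{\ell_i}^{-1/2}Z_{\ell_i},\qquad Y_k=\sqrt{n_k}\,F_a(x_k)+Z_k.$$
Then
$$\theta_i=g_0(x_{\ell_i})+n_{\ell_i}^{-1/2}Y_{\ell_i}+Q_i',$$
so $\delta_n$ is a function of $(x,\ell,Q',Y)$. The vector $Z$ is standard normal and independent of $\Omega=(x,w,s,a,\ell,Q')$.

Let $P$ be the law of $(\Omega,Y)$. Let $P_0$ give $\Omega$ the same law, but make the $Y_k$ independent of $\Omega$ and of each other, with density $e^{-|y|}/2$. Since the normal density is less than $1/2$,
$$\mathrm{KL}(P,P_0)\le E\sum_k|Y_k|\le m+\sqrt{n/m}\;E\sum_k|F_a(x_k)|\le m+Cm\,\varepsilon\sqrt{n/m}\le Cm.$$
Here we used, in turn, the independence of the labels from $(a,x)$, Lemma 5, and (6).

Put $V=\{k:t_k\ge1/2\}$. For $k\in V$ put $\hat s_k=(\delta_n-g_0)(x_k)/(\varepsilon t_k)$, and otherwise put $\hat s_k=0$. The pair $(\hat s,V)$ is a function of $(x,w,\ell,Q',Y)$, so under $P_0$ it is independent of $s$. By (8) and Lemma 3,
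$$E\,\frac1m\sum_k|(\delta_n-g_0)(x_k)-\varepsilon t_ks_k|\ge\frac{\varepsilon}{2m}\,E\sum_{k\in V}|\hat s_k-s_k|\ge c\varepsilon.$$

Lemma 5 now gives, for $n\ge n_0$,
$$E\int|\delta_n-g|\,d\mu\ge c\varepsilon-C\varepsilon/\log L\ge c\varepsilon/2.$$
Hence $E\,r^*(\delta_n,g)\ge E\,r(\delta_n,g,\mu)\ge c^2\varepsilon^2/4$. By (6), $\varepsilon^2\asymp n^{-1/2}L^{d-1}\log L$. The first assertion follows from the remark after (5), and the second from the Borel–Cantelli lemma. Q.E.D.

**Comment 2.** Since $EM<\infty$, Theorems 3(c) and 5 also determine the rate in mean. For $d\ge2$,
$$\inf_{\delta_n}E\sup_\mu r(\delta_n,D,\mu)\asymp\log\log n\,\cdot\,\inf_{\delta_n}\sup_\mu E\,r(\delta_n,D,\mu).$$

## Section 5. Kriging in two or more variables.

Let $d\ge2$, and let $U=\{h:\|h\|_\Gamma\le1\}$. We use two known results.

(i) For each integer $j\ge2$, the set $U$ can be covered by $2^j$ balls of radius $Cj^{-1}(\log j)^{d-1/2}$ in the uniform norm (Dunker, Kühn, Lifshits and Linde (1999)).

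(ii) For small $\rho$, $P(\|D\|_\infty\le\rho)\le\exp\{-c\rho^{-2}(\log1/\rho)^{2d-1}\}$ (Talagrand (1994) for $d=2$; Bilyk, Neumayer and Ullrich (2026) and Wengiel (2026) in general).

**Lemma 6.** For almost every path and all large integers $k$, the following holds. If an estimate satisfies $E\|\delta_n\|_\Gamma^2\le k$ under every design when that path is the regression function, then
$$r^*(\delta_n,D)\ge ck^{-1}(\log k)^{2d-1}.$$

**Proof:** Fix a positive integer $\beta$. By (i), the set $\sqrt{2k}\,U$ is covered by $2^{\beta k}$ balls of radius
$$\rho=C\beta^{-1}k^{-1/2}(\log\beta k)^{d-1/2}.$$
By Anderson's inequality, no ball has greater probability under the law of $D$ than the centered ball of the same radius. Thus, by (ii), for large $k$,
$$P\{\operatorname{dist}_\infty(D,\sqrt{2k}\,U)<\rho\}\le2^{\beta k}P(\|D\|_\infty\le2\rho)\le2^{\beta k}e^{-c\beta^2k}.$$
Choose $\beta$ so that this is summable. Then almost surely the distance is at least $\rho$ for all large $k$.

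By the Hahn–Banach theorem there is a signed measure $\nu$ of total variation one with $\int(D-h)\,d\nu\ge\rho$ for all $h\in\sqrt{2k}\,U$. For the design $\mu=|\nu|$, all these $h$ satisfy $\int(D-h)^2d\mu\ge\rho^2$. By Markov's inequality, $\delta_n\in\sqrt{2k}\,U$ with probability at least $1/2$. Hence the risk is at least $\rho^2/2$. Q.E.D.

**Theorem 6.** For almost every path and all large $n$,
$$r^*(\delta_n^\Gamma,D)\ge c(D)\,n^{-1/2}L^{d-1/2},\qquad\inf_{\alpha>0}r^*(\delta_n^{\alpha\Gamma},D)\ge c(D)\,n^{-1/2}L^{d-3/4}.$$

**Proof:** Write $\delta_n^{\alpha\Gamma}=\hat h_D+\hat h_Q$, the sum of the fits to the responses $D(X_i)$ and $Q_i$. Form $G$ and $H$ from the kernel $\alpha\Gamma$ and the points $X_1,\dots,X_n$.

*Case 1: $\alpha\le\alpha_0$, where $\alpha_0$ is $1$ or $L^{1/2}$.* Take $2^u\asymp(\alpha_0nL)^{1/2}$. The minimizing property and (3) give
$$\|\hat h_D\|_\Gamma^2\le\alpha n\|D-h_u\|_\infty^2+\|h_u\|_\Gamma^2\le CM(\alpha_0n)^{1/2}L^{d-1/2}.$$
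Next apply (1), splitting the kernel at the level $l$ with $2^l\asymp(\alpha_0n)^{1/2}$. This gives
$$E\|\hat h_Q\|_\Gamma^2=\alpha\,E\operatorname{tr}G(I+G)^{-2}\le\alpha\,E\operatorname{tr}H\le C\alpha_0(\alpha_0n)^{1/2}L^{d-1}.$$
Both bounds hold under every design, and $\alpha_0\le L^{1/2}$. So Lemma 6 gives $r^*\ge c(D)(\alpha_0n)^{-1/2}L^{d-1/2}$. This proves the first assertion, and the second for $\alpha\le L^{1/2}$.

*Case 2: $\alpha>L^{1/2}$.* Take one layer with $\lambda_R=\lambda\asymp n^{-1/2}L^{-1/4}$. It has $N\asymp\sqrt nL^{d-3/4}$ boxes. The vector $e(x)=(e_R(x))_R$ satisfies $|e(x)|^2\le3^dN$.

If $\mu$ is the empirical measure of $8\cdot9^dN$ independent uniform points, then $\|\int ee^\top d\mu-I\|_{HS}^2$ has mean at most $N/8$. Fix points for which it is at most $N/8$. Then at least $N/2$ eigenvalues of $\int ee^\top d\mu$ are at least $1/2$.

Use this $\mu$ as the design. By Chernoff's bound, with probability tending to one the empirical measure $\mu_n$ of the sample satisfies $\mu/2\le\mu_n\le2\mu$. The kernel $\Gamma(x,y)-\lambda^2e(x)^\top e(y)$ is positive semidefinite. So on this event at least $N/2$ eigenvalues of $G$ are at least $\alpha\lambda^2n/4\ge c$.

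On the same event, given the $X_i$, the noise contributes
$$E\int\hat h_Q^2\,d\mu\ge\tfrac12E\int\hat h_Q^2\,d\mu_n=\frac{\operatorname{tr}H^2}{2n}\ge\frac{cN}{n}$$
to the risk. Q.E.D.

**Conclusions:** When the design may depend on the path, the rate $n^{-1/2}$ for Brownian motion survives, although the window estimate no longer attains it. For the Brownian sheet the best rate is worse by exactly the order $\log\log n$. It is attained by flattening the covariance over about $\log\log n$ levels, and it is not attained by any multiple of the covariance. Some questions remain.

1. On the line, is the best constant in front of $n^{-1/2}$ strictly larger when the design may depend on the path?
2. For which Gaussian processes does this dependence cost only a constant factor?
3. Is the second bound of Theorem 6 attained by some choice of $\alpha$?
4. The design in Theorem 5 has about $\sqrt n\,L^{d-1}\log L$ atoms. If the design must have a density bounded by $B_n$, how fast must $B_n$ grow for the factor $\log\log n$ to appear?
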